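# Matrices coupled in an infinite chain: the c = 1 string in every genus and the essential singularity of the transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy of an infinite chain of hermitian matrices counts maps whose vertices carry integer heights. For even polynomial interactions with non-negative coefficients and a positive quartic term, we find the asymptotics of this count in every fixed genus. They are those of the $c=1$ string on one side of an explicit critical coupling and at that coupling, and those of pure gravity on the other side. The transition is of infinite order, with an essential singularity of Kosterlitz–Thouless form.

## 1. Introduction

A chain of hermitian $N\times N$ matrices with the weight

$$\exp\Big[-\sum_j \mathrm{tr}\,V(A_j)+\sum_j \mathrm{tr}\,A_jA_{j+1}\Big] \tag{1.1}$$

is a system of $N$ free fermions with the transfer kernel

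$$w(\xi,\eta)=\exp\big[-\tfrac12V(\xi)-\tfrac12V(\eta)+\xi\eta\big]. \tag{1.2}$$

Eynard and Mehta [1] expressed all its eigenvalue correlations as determinants, with a view to the large $N$ limit. When (1.1) is expanded in the non-quadratic part of $V$, it generates maps of all genera with a height $j\in\mathbb Z$ at each vertex. The infinite chain is thus a string moving on a discrete line.

Three predictions about this model go back to Gross and Klebanov [2] and Parisi [3].

1. For a small lattice spacing the discreteness is invisible, and in every genus one finds the $c=1$ string of [4].
2. For a large spacing one finds pure gravity, governed by the first Painlevé equation [5].
3. The two regimes are separated by a Kosterlitz–Thouless transition.

Matytsin and Zaugg [6] studied the planar limit further, by local expansions of a functional equation and by special solutions. These arguments locate the transition, but they are not proofs. The kernel (1.2) has no known diagonalization, and its classical limit is a Hénon map. Logarithmic corrections of $c=1$ type have been proved for some exactly solvable planar models [8, 9]. An essential singularity for the correlation length of the XY model on the square lattice is the subject of [10].

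We prove the three predictions, genus by genus, for even polynomial interactions with non-negative coefficients and a positive quartic term. The planar limit is only the first step. The main points are the passage to all genera and the behaviour at the transition. We use a parametrization of the planar limit in the manner of [7], and we arrive at a functional equation known from the inverted oscillator [11]. Section 2 states the results and section 3 proves them.

## 2. Asymptotics in every genus

Fix $0<r<1$ and put

$$V(x)=\frac{\alpha}{2}x^2-U(x),\qquad \alpha=r+\frac1r,\qquad U(x)=\sum_{k\ge2}q_k\frac{x^{2k}}{2k}. \tag{2.1}$$

Throughout, $U$ is a polynomial with $q_k\ge0$ and $q_2>0$, and (1.1) is understood as a formal series. Its propagator is $C(j)=r^{|j|}/(r^{-1}-r)$.

Consider the connected oriented maps $M$ of genus $g$ whose vertices have even degrees $\ge4$, and whose number of edges exceeds the number of vertices by $n$. They have $n+2-2g$ faces. Define

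$$Z_{g,n}=\sum_M\frac1{|\mathrm{Aut}\,M|}\prod_v q_{\deg(v)/2}\sum_h\prod_{\text{edges }uv}C\big(h(u)-h(v)\big), \tag{2.2}$$

where $h$ runs over the integer valued functions on the vertices, modulo constants. We also write

$$F_g(t)=\sum_nZ_{g,n}t^{n+2-2g},\qquad F=\sum_{g\ge0}\hbar^{2g-2}F_g. \tag{2.3}$$

Let $x_*$ be the positive root of $V'(x)=2x$, and let $\lambda=V''(x_*)$. Then

$$\alpha-2=\sum q_kx_*^{2k-2},\qquad 2-\lambda=\sum(2k-2)q_kx_*^{2k-2}.$$

So $\lambda$ increases from $-\infty$ to $2$, with positive derivative, as $r$ goes from $0$ to $1$. Define $r_c$ by $\lambda=-2$, and set

$$\lambda=2\cos\theta,\ \ 0<\theta\le\pi\quad(r\ge r_c);\qquad \lambda=-2\cosh\gamma,\ \ \gamma>0\quad(r<r_c). \tag{2.4}$$

For quartic $U$ one has $\lambda=6-2\alpha$ and $r_c=2-\sqrt3$.

Two universal sequences will appear. The first is defined by

$$\frac{z/2}{\sin(z/2)}=\sum_{g\ge0}\sigma_gz^{2g}=1+\frac{z^2}{24}+\frac{7z^4}{5760}+\cdots. \tag{2.5}$$

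The second is defined by the formal solution $u=\sum u_gz^{(1-5g)/2}$ of the Painlevé equation $u^2-u''/6=z$, that is

$$u_0=1,\qquad u_g=\frac{25(g-1)^2-1}{48}\,u_{g-1}-\frac12\sum_{j=1}^{g-1}u_ju_{g-j}. \tag{2.6}$$

Note that $u_g<0$ for $g\ge1$.

**Theorem 1.** All the $F_g$ have the same radius of convergence $t_*=t_*(r)$. For each fixed $g\ge0$, as $n\to\infty$,

$$Z_{g,n}\sim\frac{\theta}{\pi}\,\sigma_g\,\frac{t_*^{-n}}{n}\Big(\frac{n\log n}{\pi}\Big)^{2g-2}\qquad\text{if } r\ge r_c, \tag{2.7}$$

$$Z_{g,n}\sim\frac{-2u_g}{\Gamma\big(\frac{5g-1}2\big)}\,\frac{t_*^{-n}}{n}\big(Bn^{5/2}\big)^{g-1}\qquad\text{if } r<r_c, \tag{2.8}$$

where $B>0$ does not depend on $g$.

**Theorem 2.** The function $t_*(r)$ is infinitely differentiable on $(0,1)$, and analytic everywhere except at $r_c$. Its restriction to $[r_c,1)$ has an analytic continuation $t_\infty(r)$ across $r_c$, and for some $c>0$

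$$t_*(r)-t_\infty(r)\sim\frac c\gamma\,e^{-\pi^2/\gamma}\qquad\text{as } r\uparrow r_c. \tag{2.9}$$

Here $\gamma\sim\mathrm{const}\cdot\sqrt{r_c-r}$, so the free energy per unit area, $\log t_*$, has the Kosterlitz–Thouless singularity. Formula (2.7) contains no undetermined constant other than $t_*$. On the torus, $n\,t_*^nZ_{1,n}$ tends to $\theta/24\pi$ for $r\ge r_c$ and to $1/24$ for $r\le r_c$.

## 3. Proofs

The theorems follow from five lemmas, for which we need some notation.

Let $\mathcal B$ be the space of continuous odd functions $x(\varphi)=\sum x_me^{im\varphi}$ with $x(\varphi+\pi)=-x(\varphi)$, under the supremum norm. A *solution* is a pair $(x,a)$, with $x\in\mathcal B$ and $\mathrm{Re}\,a>0$, such that

$$2\cosh(ma)\,x_m=[V'(x)]_m. \tag{3.1}$$

To a solution we attach

$$L=\frac\pi a,\qquad \rho_m=i\sinh(ma)\,x_m,\qquad \tau=\frac1{2\pi}\int_0^{2\pi}\rho\,x_\varphi\,d\varphi. \tag{3.2}$$

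For real $a$ we also regard $x$ and $\rho$ as functions of $s=\varphi/a$, and primes on them denote $d/ds$. With $\hat f(\xi)=\int f(s)e^{-i\xi s}ds$, the kernel

$$G_\theta(s)=\frac{\sinh(\pi-\theta)s}{2\sin\theta\,\sinh\pi s},\qquad G_\pi(s)=\frac{s}{2\sinh\pi s},$$

has the transform $1/(2\cosh\xi-2\cos\theta)$. For any $\theta\in(0,\pi]$, Eq. (3.1) is therefore equivalent to

$$x=G_\theta*\big(V'(x)-2x\cos\theta\big). \tag{3.3}$$

This equation is analytic in $(x,a)$, and so is $\tau$ once (3.3) is substituted for $x$. The derivative of the equation in $x$ is called the *linearization*. It is the identity plus a compact operator.

Since $G_\theta$ is holomorphic for $|\mathrm{Im}\,s|<1$, repeated shifts of the contour by $i/2$ show that $x(s)$ is entire. Its bounds on horizontal strips depend on $\|x\|$ but not on $L$. The same argument applies to solutions of the linearized equation. We have

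$$x(s\pm i)=\tfrac12V'(x(s))\pm i\rho(s). \tag{3.4}$$

For functions of $t$ and $\varphi$ we use the Moyal product, expanded in powers of $\hbar$:

$$f_j(t)e^{ij\varphi}\star g_l(t)e^{il\varphi}=f_j\big(t+\tfrac{\hbar l}2\big)\,g_l\big(t-\tfrac{\hbar j}2\big)\,e^{i(j+l)\varphi}.$$

Each order is a bidifferential operator. We write $V'_\star(x)$ for the polynomial $V'$ evaluated with this product. Finally put

$$E(t)=t\log\frac1r-\hbar\Big[F\big(t+\tfrac\hbar2\big)-F\big(t-\tfrac\hbar2\big)\Big]=\sum_g\hbar^{2g}E_g(t), \tag{3.5}$$

$$a(t)=E'(t)=\sum_g\hbar^{2g}a_g(t),\qquad \omega_m=\int_{-m/2}^{m/2}a(t+\hbar y)\,dy .$$

**Lemma 1.** There is a power series $x$ in $\hbar$, whose coefficients are formal Laurent series in $\sqrt t$ over the trigonometric polynomials of $\mathcal B$, such that

$$2\cosh(\omega_m)\,x_m=[V'_\star(x)]_m, \tag{3.6}$$

$$i[\rho,x]_\star=\hbar,\qquad\text{where }\rho_m=i\sinh(\omega_m)\,x_m. \tag{3.7}$$

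Its term of order $\hbar^0$ is $2\sqrt{C(0)t}\,\sin\varphi+O(t^{3/2})$.

**Lemma 2.** The terms of order $\hbar^0$ in $(x,a)$ converge for small $t$. They continue to a real analytic family of solutions with $\tau=t$ on a bounded interval $(0,t_*)$. On this interval $a_0'<0$ and the linearization is invertible. The family ends as follows.

(i) If $r<r_c$, it tends to a solution with $a=a_*>0$ and invertible linearization. Parametrize the nearby solutions by $a$. Then at $a=a_*$, $\varphi=\pi/2$,

$$x_\varphi=\rho_\varphi=0,\qquad x_a=\tfrac12x_{\varphi\varphi},\qquad \tau_a=0,\qquad \tau_{aa}=-\tfrac18\rho_{\varphi\varphi\varphi}\,x_{\varphi\varphi}<0. \tag{3.8}$$

(ii) If $r\ge r_c$, then along some sequence $t\uparrow t_*$ one has $L\to\infty$ and $\sup_{|s|\le L/2}|x(s)-X(s)|\to0$. Here $X$ is an odd non-decreasing solution of (3.3) on the line, with $X(+\infty)=x_*$.

In the next two lemmas the quantities $j_k=\hbar^k\partial_t^ka$, $k\ge1$, are independent variables of weight $k$. One may use instead $\ell_k=\hbar^k\partial_E^kL$, where $\partial_E=a^{-1}\partial_t$. Each set is polynomial in the other, with coefficients that are Laurent polynomials in $L$.

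**Lemma 3.** Near a solution with invertible linearization, Eq. (3.6) has a unique solution as a series in the $j_k$ whose weight zero term is the nearby solution of (3.1). Its coefficients lie in $\mathcal B$ and are analytic in $a$ and smooth in $\varphi$. For this series,

$$S:=i[\rho,x]_\star\big|_{\varphi=\pi/2}=\tau_a\,j_1+(\text{terms of weights }3,5,\dots). \tag{3.9}$$

All the $a_g$ and $F_g$ continue analytically along $(0,t_*)$, and $a(t)$ satisfies $S=\hbar$.

To describe $S$ for large $L$, put

$$\Phi_\vartheta(E)=\exp\Big[-\int_{-\vartheta/2}^{\vartheta/2}L(E+i\hbar y)\,dy\Big],\qquad S_\vartheta=-\frac2{\vartheta^2}\,e^{\vartheta L}\sin\Big(\frac{\vartheta\hbar\,\partial_E}2\Big)\Phi_\vartheta. \tag{3.10}$$

Thus $S_\vartheta=\ell_1+\cdots$ is a series in the $\ell_k$ whose coefficients do not depend on $L$.

**Lemma 4.** Let $r_0\ge r_c$ and $\theta_0=\theta(r_0)$. For some $\delta>0$ there is a holomorphic family of solutions $x_{L,r}$ with invertible linearization on the domain

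$$|r-r_0|<\delta,\qquad |\arg L|<\delta,\qquad |L|>1/\delta.$$

For $r=r_0$ it contains all but finitely many members of the sequence in lemma 2(ii). The coefficients of $S$ are polynomially bounded in $L$ on this domain. For real $r$ near $r_0$ and bounded $\mathrm{Im}\,L$, one has coefficient by coefficient, uniformly in $r$,

$$S=\sum_\vartheta\frac{\hat\chi(i\vartheta)^2}{2\sin\vartheta}\,e^{-\vartheta L}S_\vartheta+O\big(e^{-(\theta_0+\delta)\mathrm{Re}\,L}\big). \tag{3.11}$$

The sum is over the roots of $2\cos\vartheta=\lambda(r)$ near $\theta_0$. If $r_0=r_c$ there are two roots, and at $r=r_c$ the sum means its limit. The function $\hat\chi(i\vartheta)$ is real analytic and positive in $(\vartheta,r)$ near $(\theta_0,r_0)$. For real $L$ the estimate may be differentiated in $L$ and $r$.

**Lemma 5.** Each $F_g$ converges for $|t|<t_*$ and is holomorphic at every point $t\ne t_*$ of the circle $|t|=t_*$.

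We also recall a standard result [12, chapter VI].

**Transfer theorem.** Let $f$ be holomorphic at all points $t\neq t_*$ of the disc $|t|\le t_*$, and in a neighbourhood of $t_*$ slit along $[t_*,\infty)$. Suppose that $f\sim\Delta^{-p}\log^k(1/\Delta)$ there, with $\Delta=t_*-t$ and $p>0$. Then

$$[t^n]f\sim t_*^{-n-p}\,n^{p-1}(\log n)^k/\Gamma(p).$$

**Proof of lemma 1.** Write the position operator as $\xi=\sqrt{C(0)}\,(b+b^\dagger)$, with $[b,b^\dagger]=1$. Let $|k\rangle$ be the eigenvectors of $\nu=b^\dagger b$. By Mehler's formula the kernel (1.2) with $U=0$ is proportional to $r^\nu$. Put

$$U_\hbar(\xi)=\hbar^{-1}U(\sqrt\hbar\,\xi),\qquad w=e^{U_\hbar/2}\,r^\nu e^{U_\hbar/2}.$$

Take the stationary Gaussian chain with covariance $\langle(A_i)_{ab}(A_j)_{cd}\rangle=C(i-j)\delta_{ad}\delta_{bc}$. The joint density of its eigenvalues [1, Eq. (1.4)] and Andréief's identity give, order by order in $\hbar$,

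$$\Big\langle e^{\mathrm{tr}[\frac12U_\hbar(A_0)+U_\hbar(A_1)+\cdots+\frac12U_\hbar(A_p)]}\Big\rangle=r^{-pN(N-1)/2}\det\big[\langle k|w^p|l\rangle\big]_{0\le k,l<N}. \tag{3.12}$$

By Wick's theorem and the summability of $C$, the logarithm of the left side divided by $p$ tends to $F(\hbar N)$, order by order, as $p\to\infty$.

We now put $w$ in Birkhoff normal form. Let $\mathfrak g$ be the Lie algebra of series $\sum_{j\ge1}\hbar^jP_j$, where $P_j$ is a real even polynomial in $b,b^\dagger$ of degree at most $2j+2$. Then $w=r^\nu e^H$ with $H\in\mathfrak g$. Conjugation by $e^{\hbar^jP_j}$ changes $H$ at order $\hbar^j$ by $P_j-r^{-\nu}P_jr^\nu$. This can remove every monomial $b^{\dagger k}b^l$ with $k\ne l$. Hence there is $\Omega\in\exp\mathfrak g$ with

$$\Omega^{-1}w\,\Omega=\Lambda=r^\nu e^{\psi(\nu)},\qquad\psi(\nu)\in\mathfrak g.$$

Since $w$ is symmetric, $\Omega^T\Omega$ commutes with $\Lambda$ and is therefore diagonal. Dividing by its square root, we may take $\Omega$ orthogonal.

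Expand the determinant in (3.12) by the Cauchy–Binet formula, as a sum over sets of $N$ eigenvalues of $\Lambda$. Finitely many sets contribute at each order. Relative to the set $\{0,\dots,N-1\}$, each other set is smaller by a factor $r^p$, up to powers of $p$. Therefore $F(\hbar N)=\sum_{k<N}\psi(k)$. By (3.5), this says that $\Lambda_k$ is a constant times $e^{-E(t)/\hbar}$ at $t=\hbar(k+\frac12)$.

To an operator $P$ attach the symbol

$$\sum_m\langle k+m|P|k\rangle\,e^{im(\varphi-\pi/2)},$$

where each matrix element is expanded for large $k$ and expressed through $t=\hbar(k+\frac{m+1}2)$. Products of operators become $\star$-products. The map $P\mapsto\Lambda P\Lambda^{-1}$ multiplies the mode $m$ by $e^{-\omega_m}$.

Let $x$ be the symbol of $\sqrt\hbar\,\Omega^{-1}\xi\Omega$. The coefficient of $\hbar^j$ in $\Omega^{-1}\xi\Omega$ is symmetric, odd, and of degree at most $2j+1$, so $x$ has the stated form. A direct computation gives

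$$w^{\pm1}\xi\,w^{\mp1}=\tfrac12\big(\alpha\xi-U_\hbar'(\xi)\big)\pm\partial_\xi.$$

The sum of these identities is (3.6). Their difference, with $[\partial_\xi,\xi]=1$, gives (3.7). ∎

**Proof of lemma 2.** Call a real non-zero solution *positive* if $\rho\ge0$ for $|s|\le L/2$. Call it *regular* if $\rho>0$ for $|s|<L/2$ and $\rho'(L/2)<0$. Since $x$ is even and $\rho$ is odd about $L/2$, regularity is an open condition.

*(a) Small $t$.* At lowest order (3.7) reads $\rho_tx_\varphi-\rho_\varphi x_t=1$. Averaging over $\varphi$ gives $\tau=t$.

Write $x=A(\sin\varphi+y)$ with $y\perp\sin\varphi$, and divide (3.3) by $A$. At $A=0$, $y=0$, $a=\log(1/r)$, the derivative in $(y,a)$ is invertible. So there is a unique solution $(y,a)$ as a formal series in $A$, and it converges. It is regular for small $A>0$.

Let $(0,t_*)$ be the largest interval to which it extends as an analytic family of regular solutions with $\tau=t$.

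*(b) The shape of a positive solution.* Let $\mathcal R$ be the rectangle $|\mathrm{Re}\,s|<L/2$, $0<\mathrm{Im}\,s<1$. The function $x$ is real on three of its sides, and $\mathrm{Im}\,x=\rho\ge0$ on the top. Hence $\mathrm{Im}\,x>0$ in $\mathcal R$.

By Hopf's lemma, $x'>0$ on $(-L/2,L/2)$ and $x$ increases along the right side. With $x_e=x(L/2)$ this gives $x_e<x(L/2+i)=V'(x_e)/2$. Therefore

$$0<x\le x_e<x_*\quad\text{on }(0,L).$$

In particular $\rho$ is uniformly bounded. So is $\tau=\pi^{-1}\int_{-L/2}^{L/2}\rho x'\,ds$, and $t_*<\infty$. Since $V'(x)/x$ decreases for $x>0$, the mode $m=1$ of (3.1) gives

$$V'(x_e)/x_e\le2\cosh a<\alpha. \tag{3.13}$$

Let $J$ be the Fourier multiplier

$$\frac{\xi/2}{\sinh(\xi/2)}=\prod_{j\ge1}\Big(1+\frac{\xi^2}{4\pi^2j^2}\Big)^{-1}.$$

On $\mathcal B$ each factor is a positive multiple of a Dirichlet resolvent on $(0,L)$. So $J$ preserves strict positivity on that interval. The function $p=V'(x)-2x$ is positive there, and (3.1) gives

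$$x''=-J^2p<0,\qquad\mathrm{Im}\,x'(s+\tfrac i2)=-\tfrac12Jp(s)<0\qquad(0<s<L).$$

Now $x'$ is real on the real axis and on the lines $\mathrm{Re}\,s=0,L$. Hence $\mathrm{Im}\,x'<0$ for $0<\mathrm{Re}\,s<L$, $0<\mathrm{Im}\,s\le\frac12$. By Hopf's lemma $x'(iy)>x'(0)>0$ for $0<y\le\frac12$. It follows that *the only zeros of $x'$ in the strip $|\mathrm{Im}\,s|\le\frac12$ are simple zeros at $L/2+L\mathbb Z$.*

*(c) The edge of a positive solution.* Map $\mathcal R$ conformally onto the upper half plane by $v(s)=\mathrm{sn}(cs,k)$, with $v(\pm L/2)=\pm1$, and write $x=Y(v)$. Then $Y$ is bounded and

$$Y'(v)=\frac1\pi\int_{|u|>1/k}\frac{\mathrm{Im}\,Y(u)}{(u-v)^2}\,du.$$

The numerator is even and non-negative. So $Y'$ is even and positive on $[-1,1]$, and increasing on $[0,1]$.

We use the classical inversion formula for the finite Hilbert transform. Suppose a bounded holomorphic function in the upper half plane is real on $\mathbb R\setminus[-1,1]$, and equals $P/2-i\rho$ on $[-1,1]$ with $P$ smooth. Then

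$$\rho=\sqrt{1-v^2}\,M(v),\qquad M(v)=\frac1{2\pi}\int_{-1}^1\frac{P(v)-P(u)}{v-u}\,\frac{du}{\sqrt{1-u^2}}. \tag{3.14}$$

For odd $P$, an integration by parts gives $M(1)=\pi^{-1}\int_0^1P'(u)(1-u^2)^{-1/2}du$.

Apply this first to $x(s-i)+x(s)$ on the lower half of $\mathcal R$. That half is mapped onto the half plane by $v_1=(1+k)v/(1+kv^2)$, and $P=V'(x)+2x$. Since $v'=c\,(1+kv^2)\sqrt{1-v_1^2}$, we obtain, with some $c_1>0$,

$$-\rho'(L/2)=c_1\int_0^{L/2}\big(V''(x)+2\big)\,Y'(v)\,(1+kv^2)\,ds. \tag{3.15}$$

The left side is non-negative. The first factor of the integrand decreases in $s$, and the other two increase. Chebyshev's integral inequality gives

$$\frac2L\int_0^{L/2}V''(x)\,ds\ge-2. \tag{3.16}$$

Suppose now that $\rho'(L/2)=0$. Then (3.15) forces $\lambda<V''(x_e)<-2$. Apply (3.14) to $x(s-i)$ on $\mathcal R$, so that $P=V'\circ Y$ and $M(1)=0$. For $|u|<1$,

$$P'(u)>V''(x_e)Y'(u)\ge V''(x_e)Y'(1)=P'(1).$$

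Differentiation of (3.14) then gives $M'(1)<0$. As $1-v$ has a double zero at $L/2$, we conclude that

$$\rho'(L/2)=0\quad\Longrightarrow\quad\lambda<-2\ \text{ and }\ \rho'''(L/2)<0. \tag{3.17}$$

*(d) A Wronskian.* Let $(\dot x,\dot a)$ solve the equation obtained by linearizing (3.1) in both variables, dots being taken at fixed $\varphi$. The odd entire function $y=\dot x+(\dot a/a)\,s\,x'$ satisfies

$$y(s+i)+y(s-i)=V''(x)\,y,\qquad y(s+L)=-y(s)+\dot L\,x'(s).$$

So $W=x'(s)y(s+i)-y(s)x'(s+i)$ has the periods $i$ and $L$, and is constant. The mean of $W(s)$ and $W(s-i)$ is $ia(\dot\rho x_\varphi-\rho_\varphi\dot x)$. Averaging over $\varphi$ identifies the constant:

$$\dot\rho\,x_\varphi-\rho_\varphi\,\dot x=\dot\tau. \tag{3.18}$$

Suppose that the solution is positive and $\dot\tau=0$. Then $\zeta=y/x'$ is odd and $i$-periodic, and $\zeta(s+L)=\zeta(s)-\dot L$. By (b) it has at most one simple pole in a cell, at $L/2$. Integration around the cell shows that the residue is $-\dot L/2\pi$. In other words,

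$$\dot x=\tfrac12\dot a\,x_{\varphi\varphi}\quad\text{at }\varphi=\pi/2. \tag{3.19}$$

If also $\dot a=0$, then $\zeta$ is an odd entire elliptic function, so $\dot x\equiv0$. Evaluating (3.18) at $\varphi=\pi/2$, we find two cases.

- If $\rho'(L/2)\ne0$, then $\dot\tau=0$ implies $\dot x(\pi/2)=0$, hence $\dot a=0$ and $\dot x\equiv0$. The nearby solutions form one analytic family parametrized by $\tau$.
- If $\rho'(L/2)=0$, then $\dot\tau=0$ always. The linearization at fixed $a$ is injective, hence invertible.

*(e) Long periods.* Take positive solutions with $L\to\infty$. By (3.13), $x_e\to x_*$. A subsequence converges locally, with its derivatives, to an odd non-decreasing solution $X$ of (3.3).

If $X'(0)=0$, concavity makes $x'$ tend to zero uniformly. Recentring at a point where $x=x_*/2$ would then produce the constant solution $x_*/2$, which is absurd. So $X(+\infty)$ is a positive constant solution, that is $x_*$.

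By monotonicity the convergence is uniform on $|s|\le L/2$. Eq. (3.16) then gives $\lambda\ge-2$.

*(f) The end of the family.* Suppose $L$ stays bounded along a sequence $t\uparrow t_*$. By (b), a subsequence converges to a positive solution with $\tau=t_*$.

Assume that $\rho'(L/2)\ne0$ for this limit. By (d) the family continues analytically through $t_*$. At an interior zero of $\rho$ we would have $\rho_\varphi=0$, hence $\rho_t=1/x_\varphi>0$ by (3.18), and $\rho$ would be negative there just before $t_*$. So the limit is regular, contrary to the definition of $t_*$.

Hence $\rho'(L/2)=0$, and $\lambda<-2$ by (3.17). Together with (e), this proves (ii), and shows that such a limit exists when $\lambda<-2$.

In that case (d) gives the first three statements of (3.8). For the last one, note that $\tau_a=-\rho_\varphi x_a$ at $\varphi=\pi/2$, so $\tau_{aa}=-\rho_{a\varphi}x_a$ at $a_*$. At $a_*$ we also have $\rho_ax_\varphi=\rho_\varphi x_a$ for all $\varphi$. Expanding this to second order at $\pi/2$ gives $\rho_{a\varphi}=\rho_{\varphi\varphi\varphi}/4$. This is the stated value of $\tau_{aa}$, and its sign follows from (b) and (3.17). By local uniqueness and analyticity, $a_0(t)$ is one of the two local inverses of $\tau(a)$. This proves (i).

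Finally, $F_0''=\log(1/r)-a_0$ has non-negative coefficients. By Pringsheim's theorem it converges on $[0,t_*)$, so $a_0'<0$ there. By (d) the tangent of the family spans all the $(\dot x,\dot a)$. It has $\dot a\ne0$, so the linearization at fixed $a$ is invertible. ∎

**Proof of lemma 3.** Divide (3.6) by $2\cosh ma+2$. The part of weight $k$ then equates the linearization, applied to the weight $k$ part of $x$, to an expression in the lower weights. This expression involves only products, derivatives and multipliers of polynomial growth in $m$. The convolution in (3.3) is smoothing, so we obtain existence, uniqueness and smoothness. The series $\rho$ is smooth too, since

$$\rho_m=\frac{i\sinh\omega_m}{2\cosh\omega_m+2}\,[V'_\star(x)+2x]_m. \tag{3.20}$$

The map $\varphi\to\varphi+\pi$ preserves $\star$-products, while $\varphi\to-\varphi$ and $\hbar\to-\hbar$ reverse them. So the recursion stays in $\mathcal B$, the series $x$ and $\rho$ have only even weights, and $S$ has only odd weights. Its first term is given by (3.18).

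Each $F_g$ has a positive radius of convergence. Indeed the maps in (2.2) have at most $2n$ edges, their number is exponentially bounded [13], and so is the sum over $h$, as one sees by summing along a spanning tree.

Near $t=0$ the inverse of the linearization is meromorphic in $\sqrt t$, by the analytic Fredholm theorem. So (3.6) determines the series of lemma 1 uniquely, order by order in $\hbar$, and its coefficients converge. It must be the series just constructed, evaluated on $a(t)$. Hence $S=\hbar$ for small $t$.

At order $\hbar^{2g+1}$, with $g\ge1$, this equation reads

$$\partial_t\big(\tau_a(a_0)\,a_g\big)=\text{a polynomial in }a_0',a_1,\dots,a_{g-1}\text{ and their derivatives}, \tag{3.21}$$

with coefficients analytic in $a_0$. Thus $a_g$ continues along any path on which the planar solution continues with invertible linearization and $\tau_a\ne0$. The same holds for $F_g$, because (3.5) gives

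$$\sum_g\hbar^{2g}F_g'''=-\frac{\hbar\partial_t/2}{\sinh(\hbar\partial_t/2)}\,a'(t). \tag{3.22}$$

∎

**Proof of lemma 4.** Put $G=G_{\theta_0}$, $h(x)=V'(x)-2x\cos\theta_0$ and $\kappa=3\theta_0/4$.

*(a) The solution on the line.* Let first $r=r_0$. Then $h'\ge0$ on $[-x_*,x_*]$ and $h'(x_*)=0$.

The bounded function $z=x_*-X\ge0$ equals $G*(h(x_*)-h(X))$. For any $\kappa'<\theta_0$ and $\epsilon>0$, it follows that $z\le C_\epsilon e^{-\kappa's}+\epsilon\,G*z$. Iteration gives $z=O(e^{-\kappa's})$. Differentiating the kernel gives the same bound for all derivatives of $X$.

Let $y$ be a bounded odd solution of $y=G*(h'(X)y)$. On odd functions $G$ acts through the kernel $G(s-s')-G(s+s')$, which is symmetric and positive for $s,s'>0$. Using $X=G*h(X)$ we obtain

$$\int_0^\infty|y|\,h(X)\,ds\le\int_0^\infty|y|\,h'(X)X\,ds<\infty.$$

Since $h(x)>xh'(x)$ for $x>0$, this forces $y=0$.

The operator $G*h'(X)$ is compact on the space of odd continuous functions with $f(s)=f(\infty)+O(e^{-\kappa s})$. By the implicit function theorem in this space, $X$ extends analytically to $r$ near $r_0$, with $X(\infty)=x_*(r)$. Put $\chi=(V''(X)-\lambda)X'$ and $\hat X=\widehat{X'}/i\xi$. Then

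$$\hat X(\xi)=\frac{\hat\chi(\xi)}{i\xi\,(2\cosh\xi-\lambda)}. \tag{3.23}$$

The function $\hat\chi$ is holomorphic and rapidly decreasing for $|\mathrm{Im}\,\xi|<2\kappa$. At $r_0$ we have $\chi\ge0$, so $\hat\chi(i\theta_0)>0$.

*(b) The periodic solutions.* For $l>0$, let $X_l$ be the $l$-antiperiodic extension of the restriction of $X$ to $[-l/2,l/2]$, taken at $r_0$. The operator $1-G*h'(X_l)$ has a uniformly bounded inverse on odd $l$-antiperiodic functions, for large $l$.

Indeed, suppose it sent a sequence of functions of norm one to zero. Since $h'(X_l)$ is small away from $l\mathbb Z$, these functions would be of size near one at a bounded distance from $0$. A subsequence would converge locally to a non-zero $y$ of the kind excluded in (a).

Let $L=l\eta$ with $|\eta|=1$. In the variable $l\varphi/\pi$, the multiplier $1/(2\cosh ma-2\cos\theta_0)$ is convolution with $\eta\,G(\eta\,\cdot)$. This kernel tends to $G$ in $L^1$ as $\eta\to1$. So $X_l$ solves (3.3) up to an error which tends to zero as $l\to\infty$, $\eta\to1$ and $r\to r_0$.

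The contraction principle now gives a unique solution $x_{L,r}$ in a ball of fixed radius about $X_l$, with uniformly bounded inverse linearization. By local uniqueness it is holomorphic in $(L,r)$, and it contains the solutions of lemma 2(ii). The recursion of lemma 3 and Cauchy's estimates show that all coefficients of $x$, $\rho$ and $S$ are polynomially bounded, with all their derivatives, after decreasing $\delta$.

*(c) An approximate solution to all orders.* In (c) and (d), $L$ and $r$ are real. Call a series *tempered* if all derivatives of its coefficients in $L$ and $\varphi$ are polynomially bounded in $L$. Write $\mathcal O(\sigma)$ for a tempered series whose coefficients are $O(e^{-\sigma'L})$ for every $\sigma'<\sigma$. By the interpolation inequalities, this class is stable under differentiation. It is therefore stable under $\star$-multiplication by tempered series.

Let $f$ be an even or odd polynomial in $X$. If $f$ is odd, put $\hat f=\widehat{f'}/i\xi$. If $f$ is even, let $\hat f$ be the transform of $f-f(\infty)$. Define the tempered series

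$$Q(f)=\frac1\pi\sum_m n_m\,\hat f(\omega_m)\,e^{im\varphi},\qquad n_m=\sqrt{a\big(t+\tfrac{\hbar m}2\big)\,a\big(t-\tfrac{\hbar m}2\big)}. \tag{3.24}$$

Here $m$ has the parity of $f$, and the constant $f(\infty)$ is added when $f$ is even. We claim that

$$Q(f)\star Q(X)=Q(fX)+\mathcal O(\kappa). \tag{3.25}$$

Leave aside the term $f(\infty)Q(X)$ which is present for even $f$. The mode $m$ of the left side is then $\pi^{-2}n_m\sum_{l\text{ odd}}H(l)$, where

$$H(l)=\hat f\big(\omega_m-\varpi(l)\big)\,\hat X\big(\varpi(l)\big)\,\varpi'(l),\qquad\varpi(l)=\int_0^la\big(t-\tfrac{\hbar m}2+\hbar y\big)\,dy.$$

At each weight $H$ is meromorphic and rapidly decreasing for $|\mathrm{Im}\,l|<\kappa/a$. It has a simple pole at $0$. For odd $f$ it has another at the even integer $m$, and the two merge into a double pole if $m=0$.

Evaluate the sum by integrating $-\frac\pi2\tan(\frac{\pi l}2)H(l)$ along the lines $\mathrm{Im}\,l=\pm\kappa'/a$, with $\kappa'<\kappa$. The zeros of the tangent cancel the simple poles of $H$. The double pole, where $H\sim4f(\infty)x_*/al^2$, adds $f(\infty)x_*$ to the mode $0$.

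On the two lines the tangent is $\pm i+O(e^{-\kappa'L})$. So the rest of the sum is one quarter of the sum of the two integrals of $H$, up to an error $e^{-\kappa'L}$ times a polynomial in $L$ and $m$.

In these integrals we may take $\varpi$ as the variable, since the terms of positive weight in $\varpi$ contribute only total derivatives. Above and below the real axis, $\hat X$ is the transform of $X-x_*$ and of $X+x_*$ respectively, and likewise for odd $f$. So the two integrals are $2\pi$ times the transforms at $\omega_m$ of

$$(f-f(\infty))(X\mp x_*)\quad(f\text{ even}),\qquad(f\pm f(\infty))(X\mp x_*)\quad(f\text{ odd}).$$

The means over the two signs are $(f-f(\infty))X$ and $fX-f(\infty)x_*$. This gives (3.25) mode by mode. For any $\epsilon>0$ the modes $|m|>e^{\epsilon L}$ are negligible by temperedness, so the claim is proved.

It follows that $V'_\star(Q(X))=Q(V'(X))+\mathcal O(\kappa)$. Moreover $2\cosh(\omega_m)Q(X)_m=Q(V'(X))_m$ exactly, by the equation for $X$. So $Q(X)$ solves (3.6) up to $\mathcal O(\kappa)$.

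The weight zero part of $Q(X)$ is odd and has derivative $\sum_j(-1)^jX'(s-jL)$. It therefore lies in the ball of (b). The uniform invertibility of the linearization and an induction on the weight give

$$x=Q(X)+\mathcal O(\kappa). \tag{3.26}$$

By (3.20), $\rho$ differs by $\mathcal O(\kappa)$ from the series with modes $i\sinh(\omega_m)Q(X)_m$.

*(d) The commutator at $\varphi=\pi/2$.* Choose $\sigma\in(\theta_0,2\kappa)$, with $\sigma<2\pi-\theta_0$ if $\theta_0<\pi$. Evaluate (3.24) for $f=X$ by residues on the strip $|\mathrm{Im}\,m|<\sigma/a$. Use the kernel $-i\pi/(1+e^{i\pi m})$, which has residue one at the odd integers.

At $\varphi=\pi/2$, the boundary lines contribute $\mathcal O(\sigma/2)$, with all derivatives. The pole $m=0$ contributes $x_*$. Near the upper poles of (3.23) the kernel may be replaced by $-i\pi$, and near the lower ones by $-i\pi e^{-i\pi m}$, within the same error. For $r\ne r_c$ these poles are simple. We obtain, at $\varphi=\pi/2$ and with all derivatives,

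$$x=x_*-\sum_\vartheta c_\vartheta\,(T_\vartheta^++T_\vartheta^-)+\mathcal O(\sigma/2),\qquad\rho=\sum_\vartheta c_\vartheta\sin\vartheta\,(T_\vartheta^+-T_\vartheta^-)+\mathcal O(\sigma/2). \tag{3.27}$$

Here $T_\vartheta^+=T_{i\vartheta}(\varphi)$ and $T_\vartheta^-=T_{-i\vartheta}(\varphi-\pi)$, with

$$c_\vartheta=\frac{\hat\chi(i\vartheta)}{2\vartheta\sin\vartheta},\qquad T_\xi(\varphi)=\frac1{2\pi i}\oint\frac{n_m\,e^{im\varphi}}{\omega_m-\xi}\,dm,$$

the contour surrounding $\xi/a$.

The sums over $\vartheta$ in (3.27) are integrals over small circles about $ma=\pm i\theta_0$. They are therefore continuous in $r$, also at $r_c$. They are uniformly $\mathcal O(\theta_0/2-\epsilon)$, where $\epsilon$ is as small as we wish for $r$ near $r_0$. So the remainders in (3.27) contribute $\mathcal O(\theta_0+2\delta)$ to $S$, for some $\delta>0$.

To multiply two $T$'s we may take $a(t)$ to be a polynomial and $\hbar$ small. The product $T_\xi\star T_{\xi'}$ is a double contour integral in $m,m'$. Put

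$$t_1=t+\tfrac\hbar2(m+m'),\qquad t_2=t+\tfrac\hbar2(m'-m),\qquad t_3=t-\tfrac\hbar2(m+m').$$

The numerator is $\sqrt{a(t_1)a(t_3)}\;a(t_2)\,e^{i(m+m')\varphi}$. The two denominators are

$$\frac{E(t_1)-E(t_2)}\hbar-\xi,\qquad\frac{E(t_2)-E(t_3)}\hbar-\xi'.$$

Their Jacobian in $(m,m')$ is $a(t_2)\big(a(t_1)+a(t_3)\big)/2$, and at their common zero $\omega_{m+m'}=\xi+\xi'$. Taking the residue gives

$$T_\xi\star T_{\xi'}=T_{\xi+\xi'}.$$

So the $T^+$ commute among themselves, and so do the $T^-$. For $\xi+\xi'=0$ the residue is at $t_1=t_3=t$. Inserting the factor $e^{-i\pi m'}$ or $e^{-i\pi m}$, and using $L=\pi\,dt/dE$, we find

$$T_\vartheta^+\star T_\vartheta^-=\Phi_\vartheta\big(E-\tfrac{i\vartheta\hbar}2\big),\qquad T_\vartheta^-\star T_\vartheta^+=\Phi_\vartheta\big(E+\tfrac{i\vartheta\hbar}2\big).$$

When there are two roots, $\vartheta+\vartheta'=2\pi$. The coefficient of $[T_\vartheta^+,T_{\vartheta'}^-]_\star$ in $[\rho,x]_\star$ then contains the factor $\sin\vartheta+\sin\vartheta'=0$. What remains of $S$ is

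$$-2i\sum_\vartheta c_\vartheta^2\sin\vartheta\,[T_\vartheta^+,T_\vartheta^-]_\star=-4\sum_\vartheta c_\vartheta^2\sin\vartheta\,\sin\Big(\frac{\vartheta\hbar\,\partial_E}2\Big)\Phi_\vartheta.$$

This is (3.11) for real $L$. The case $r=r_c$ follows by continuity.

Each coefficient $f(L)$ of the remainder in (3.11) is holomorphic and polynomially bounded on the domain of the lemma. Interpolation gives the estimates for its derivatives. For complex $L$, apply the Phragmén–Lindelöf principle to $f(L)L^{-p}e^{(\theta_0+\delta)L\pm iML}$ on the upper and lower halves of the sector, with $p$ and $M$ large. ∎

**Proof of lemma 5.** Convergence for $|t|<t_*$ follows from lemma 3 and Pringsheim's theorem.

It suffices to treat $\sum_nnZ_{g,n}t^{n+2-2g}$. This is a sum over rooted maps, with the extra positive weight $\frac12-1/\deg$ at the root vertex.

Consider a non-root vertex of degree four carrying a loop which bounds a face of degree one. Delete the vertex and the loop, and join the two remaining edges. Such deletions commute, so repeating them leads to a unique core of the same genus.

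The map is recovered uniquely by inserting in each edge of the core a sequence of vertices. Each carries a loop on the left or on the right, and each loop is decorated in the same way. So our series equals $\Psi(t,y(t))$, where $\Psi$ is the sum over cores with $C$ replaced by

$$C_y(j)=\sum_{k\ge0}N_k(j)\,(\alpha-y)^{-k-1},\qquad y=2q_2t\,C_y(0)=\frac{2q_2t}{\sqrt{(\alpha-y)^2-4}}.$$

Here $N_k(j)$ is the number of simple walks of length $k$ from $0$ to $j$.

The series $y(t)$ has positive coefficients. It converges for $|t|<t_*$, because the maps with one fixed core form a subsum. It counts an aperiodic simple variety of trees, so it is finite on its circle of convergence and has a single singularity there [12, Theorem VI.6]. Thus at any $t_1\ne t_*$ with $|t_1|=t_*$ it is holomorphic, and $|y(t_1)|<y_1<y(t_*)$ for some $y_1$.

Take $t'<t_*$ close to $t_*$. For $|y|\le y_1$,

$$|C_y|\le\varrho\,C_{y(t')},\qquad\varrho=\frac{\alpha-y(t')}{\alpha-y_1}<1.$$

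The series $\Psi(t',y(t'))$ converges, and a map has at most one more face than it has edges. So $\Psi$ converges absolutely for $|y|\le y_1$ and $|t|\le t'/\varrho$. This last bound exceeds $t_*$ when $t'$ is close enough to $t_*$. ∎

**Proof of theorem 1.** Put $\Delta=t_*-t$. All the estimates below hold as $\Delta\to0$ in sectors of any fixed opening, so they may be differentiated.

*The case $r<r_c$.* By lemma 2(i), $a_0$ is holomorphic in $\sqrt\Delta$, and

$$a_0=a_*+c_*\sqrt\Delta+\cdots,\qquad c_*>0,\qquad c_*^2\,\tau_{aa}=-2.$$

Count $\Delta$ as $\epsilon^2$, $a-a_*$ as $\epsilon$, and $\hbar$ as $\epsilon^{5/2}$. Then $j_k$ counts as $\epsilon^{1+k/2}$. Since the weights in $S$ are odd, its only terms of order $\epsilon^{5/2}$ are $\tau_{aa}(a-a_*)j_1$ and the term in $j_3$. All others are smaller.

The weight two corrections to $x$ and $\rho$ enter the coefficient of $j_3$ multiplied by $\rho_\varphi$ or $x_\varphi$, and these vanish at $a_*$. So this coefficient comes from the third order of the Moyal bracket. By (3.8) it equals

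$$\tfrac1{24}\,\rho_{\varphi\varphi\varphi}\,x_a=-\tfrac16\,\tau_{aa}.$$

Induction in (3.21) now gives $a_g=(\mathrm{const}+o(1))\Delta^{(1-5g)/2}$ for $g\ge1$, the constants of integration being negligible. The leading terms of $u=(a-a_*)/c_*$ satisfy

$$u^2-\frac{\hbar^2}{3c_*}\,u''=\Delta.$$

Hence $a_g\sim c_*u_g(2/c_*)^g\Delta^{(1-5g)/2}$. By (3.22), $F_g'''\sim-a_g'$ for all $g\ge0$. Lemma 5 and the transfer theorem give (2.8), with $B=2/(c_*\sqrt{t_*})$.

*The case $r\ge r_c$.* Use lemma 4 with $r_0=r$. The coefficient of $\ell_1$ in $S$ is $R(L)=\pi\tau_L/L=dE_0/dL$. In every half strip, (3.11) gives

$$R(L)\sim c\,L^pe^{-\theta L},\qquad S=R(L)\big(S_\theta+o(1)\big), \tag{3.28}$$

with $c>0$. Here $p=0$ for $r>r_c$ and $p=1$ for $r=r_c$.

So $\tau(L)$ increases to a finite limit. By local uniqueness and analyticity, the family of lemma 2 coincides with $x_{L,r}$ near its end, and this limit is $t_*$. Let $E_*$ be the limit of $E_0$, and put $\mu=E_*-E$. On the planar family,

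$$\mu\sim R/\theta,\qquad\Delta\sim\mu L/\pi.$$

As functions of $L$, both $-\theta^{-1}\log\mu$ and $-\theta^{-1}\log\Delta$ have derivative $1+o(1)$ and imaginary part $\mathrm{Im}\,L+o(1)$. They are therefore univalent far out in any half strip, and cover the far part of any narrower one. So the planar $L$ is holomorphic in $\mu$, and in $\Delta$, in sectors of any opening, with $\theta L\sim\log(1/\Delta)$. In particular

$$F_0'''=\frac{\pi}{L^2\,\tau_L}\sim\frac{\pi\theta}{\Delta\log^2(1/\Delta)}. \tag{3.29}$$

Now take $E$ as the independent variable, and write $L=\pi\,dt/dE=\sum\hbar^{2g}L_g(E)$. We claim that $\mu^{2g}L_g$ has a limit $l_g$ for each $g\ge1$.

At order $\hbar^{2g+1}$, the equation $S=\hbar$ expresses $\partial_E\big(R(L_0)L_g\big)$ through $L_0,\dots,L_{g-1}$. By (3.28) and induction this expression is $(\mathrm{const}+o(1))\mu^{-2g}$, and the constant depends only on $\theta$ and $l_1,\dots,l_{g-1}$. Integrating and dividing by $R(L_0)\sim\theta\mu$ proves the claim.

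The same argument shows that the $l_g$ are those of the model equation $\theta e^{-\theta L}S_\theta=\hbar$. By (3.10), that equation is solved by $\Phi_\theta=\mu$, which means

$$L=-\frac1\theta\,\frac{\theta\hbar\partial_\mu/2}{\sin(\theta\hbar\partial_\mu/2)}\,\log\mu.$$

Hence $l_g=\theta^{2g-1}\sigma_g\,(2g-1)!$.

The coefficient of $\hbar^{2g}$ in $t(E)$ is thus asymptotic to $l_g\mu^{1-2g}/\big(\pi(2g-1)\big)$. The term of order zero has first derivative $L_0/\pi$, and its $k$-th derivative is $O(\mu^{1-k})$ for $k\ge2$. Inverting the series, we get by induction

$$E_g\sim-\frac{l_g\,\mu^{1-2g}}{(2g-1)\,L_0}.$$

Indeed every other term contains some $E_j$ with $1\le j<g$, and is smaller by a factor $1/L_0$.

In (3.22) each $\partial_t$ costs $O(1/\mu L_0)$. With (3.29), this shows that $F_g'''\sim-E_g''$. Substituting $\mu\sim\pi\Delta/L_0$, we find

$$F_g'''\sim\frac\theta\pi\,\sigma_g\,(2g)!\,\Big(\frac{\log(1/\Delta)}\pi\Big)^{2g-2}\Delta^{-2g-1}.$$

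By (3.29) this also holds for $g=0$. Lemma 5 and the transfer theorem give (2.7). ∎

**Proof of theorem 2.** Fix $r_0\ge r_c$ and a large $L_1$. By steps (a) and (d) of the proof of lemma 2, the part of the planar family up to $L=L_1$ depends continuously on $r$. So for $r$ near $r_0$ it joins the family $x_{L,r}$.

Let $L_*\le\infty$ be the first zero of $\tau_L(\cdot,r)$ beyond $L_1$. By lemma 2, the planar family ends exactly when $\tau_L$ vanishes or $L$ becomes infinite. Therefore

$$t_*(r)=\tau(L_*,r). \tag{3.30}$$

The same reasoning applies near any $r_0<r_c$, with the local family of lemma 2(i). There $L_*$ is a non-degenerate critical point of $\tau$, so $t_*$ is analytic on $(0,r_c)$.

Return to $r_0\ge r_c$. The function $\tau_L$ is polynomially bounded for complex $r$ and exponentially small for real $r$. By the two constants theorem it is exponentially small on a smaller complex disc. So $t_\infty(r)=\tau(\infty,r)$ is analytic near $r_0$. If $r_0>r_c$, Eq. (3.11) gives $L_*=\infty$, and $t_*=t_\infty$ near $r_0$.

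Let finally $r_0=r_c$. The roots are $\vartheta=\pi\mp\beta$, where $2\cos\beta=-\lambda$. Write $\hat\chi(i(\pi\mp\beta))^2=c_2\,e^{\pm\beta d}$. The quantities $c_2>0$ and $d$ are even in $\beta$, hence real analytic in $r$. The coefficient of $\ell_1$ in (3.11) gives

$$\tau_L=\frac{c_2}\pi\,L\,e^{-\pi L}\Big[\frac{\sinh\beta(L+d)}{\sin\beta}+O(e^{-\delta L})\Big]. \tag{3.31}$$

For $r\ge r_c$ the bracket is positive for all $L\ge L_1$, so $t_*=t_\infty$.

For $r<r_c$ we have $\beta=i\gamma$, and the main term of the bracket is $\sin\gamma(L+d)/\sinh\gamma$. So

$$L_*=\frac\pi\gamma-d+o(1),$$

and the derivative of the bracket at $L_*$ tends to $-1$. By (3.30),

$$t_*-t_\infty=-\int_{L_*}^\infty\tau_L\,dL\sim\frac{c_2}\pi\,L_*e^{-\pi L_*}\int_0^\infty y\,e^{-\pi y}\,dy\sim\frac{c_2\,e^{\pi d}}{\pi^2\gamma}\,e^{-\pi^2/\gamma}.$$

This is (2.9), and it shows that $t_*$ is not analytic at $r_c$.

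All derivatives of the bracket in $L$ and $r$ are polynomially bounded in $L$. So the derivatives of $L_*(r)$ are polynomially bounded in $1/\gamma$. Every derivative of $t_*-t_\infty$ is then bounded by a power of $1/\gamma$ times $e^{-\pi^2/\gamma}$, and tends to zero as $r\uparrow r_c$. Hence $t_*$ is infinitely differentiable at $r_c$. ∎

## 4. Conclusion

For the potentials (2.1), the three predictions recalled in the introduction hold in every fixed genus. For long periods the whole genus expansion is controlled by the roots of $2\cos\vartheta=V''(x_*)$, through Eq. (3.11). One real root gives the equation of the $c=1$ string. When two roots collide at $\pi$ and become complex, the period stops at $L\approx\pi/\gamma$, which produces pure gravity and the essential singularity.

The estimates are not uniform in the genus, and we make no claim about the sum over genera. The argument uses the evenness of $V$, so maps with vertices of odd degree are not covered.
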